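# Delay-independent convergence of the regularized Jacobi algorithm: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the regularized Jacobi algorithm when agents use outdated information of bounded age. The objective is the sum of a twice continuously differentiable convex function and a convex function that is separable across coordinates. We characterize the smooth terms for which bounded iterates always converge, whatever the separable term, the partition among agents, the regularization weight and the delay bound. The characterization compares partial derivatives on opposite faces of a box, and it holds for every sum of smooth convex functions of two variables. It requires no uniqueness of the minimizer, no growth condition and no nonexpansiveness. The main step is to show that a sufficient decrease condition eventually holds, although the algorithm is not a descent method. It follows that bounded iterates have finite length, that their objective values converge at rate $o(1/k)$, and that convergence is linear under quadratic growth.**

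***Index Terms*—Decentralized optimization, Jacobi algorithm, asynchronous iterations, delay-independent convergence, linear convergence.**

## I. Introduction

In this paper we study convex programs solved by a group of agents, each of which repeatedly minimizes a common objective over its own variables. If the agents work in parallel and penalize the squared distance from their previous decisions with a weight $c$, one obtains the regularized Jacobi algorithm [1], [2].

Banjac, Margellos and Goulart [3] proved that its iterates converge when the objective is coercive, has power-type growth, and $c$ exceeds a threshold of order $\sqrt m L$. Here $m$ is the number of agents and $L$ is the Lipschitz constant of the gradient of the coupling term. Their proof verifies the sufficient decrease and relative error conditions of the Kurdyka–Łojasiewicz (KL) theory [4].

In a decentralized implementation, agents see each other's decisions with a delay, and they may know neither $L$ nor a bound on that delay. We therefore ask for which couplings the algorithm converges with no tuning at all.

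Two kinds of results are available for adversarial delays. The first restores descent by shrinking the steps according to the delay bound [5, Sec. 7.5], [6], [7]. Delay-free parameters are possible when blocks are selected at random [8], but that is a different model.

The second kind is independent of the delays and relies on a maximum norm or on an order. It starts with the theorem of Chazan and Miranker for linear systems [9] and its extensions to contractions and monotone maps [10]. When solutions are not unique, convergence can fail for unbounded delays. For bounded delays it was established by Lubachevsky and Mitra [11] for nonnegative matrices, and by Tseng, Bertsekas and Tsitsiklis [12] for maps that are nonexpansive in a maximum norm. The latter is the work closest to ours; see [13] for recent delay-free results on consensus problems. In optimization, maximum-norm hypotheses usually take the form of diagonal dominance of the Hessian with fixed weights. Such a condition has been regarded as typically necessary even for pairwise couplings [14, Sec. 4].

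We give an exact answer for twice continuously differentiable convex couplings and coordinate-separable local terms. If the coupling satisfies what we call the *face condition*, then bounded iterates converge to a minimizer for every $c>0$ and every delay bound. If it does not, then there is a box-constrained problem on which every sufficiently large $c$ fails for some bounded delays.

The difficulty lies in problems with many minimizers. There the iteration need not be nonexpansive, the objective need not decrease, and the KL property can fail [15]. We show that a multi-step form of the sufficient decrease condition nevertheless holds near the solution set. This gives convergence of the iterates without a growth assumption. It also gives a linear rate under quadratic growth, as in [3], but for all weights and delay bounds.

Section II describes the algorithm and states the main result, which is proved in Section III. Section IV derives convergence rates and Section V concludes. Auxiliary results are proved in the Appendix.

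### Notation

Superscripts index coordinates and subscripts index iterations. We write $\nabla_j f$ for a partial derivative, $\partial g$ for the convex subdifferential, $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. A *box* is a compact set $\prod_j[a^j,b^j]$, where $a^j=b^j$ is allowed.

The *comparison matrix* $\widehat H$ of a symmetric matrix $H$ has entries $\widehat H_{jj}=H_{jj}$ and $\widehat H_{jl}=-|H_{jl}|$ for $j\ne l$. With absolute values taken entrywise, $x^THx\ge |x|^T\widehat H|x|$. The letter $C$ denotes constants that do not depend on the iteration.

## II. Problem description and main result

### A. Regularized Jacobi algorithm with delays

We consider the problem

$$\min_{x\in\mathbb R^n}\ h(x):=f(x)+g(x),\qquad g(x):=\sum_{j=1}^n g_j(x^j).\tag{$\mathcal P$}$$

*Assumption 1:*

a) The function $f:\mathbb R^n\to\mathbb R$ is convex and twice continuously differentiable.

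b) Each $g_j:\mathbb R\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous.

The coordinates are partitioned into blocks $I_1,\dots,I_m$, one for each agent. Fix an integer $B\ge1$ and numbers $0<\underline c\le\overline c$. Algorithm 1 follows the partially asynchronous model of [5, Ch. 7].

---

**Algorithm 1** Regularized Jacobi algorithm with delays

1. Choose $x_{-B},\dots,x_0\in\operatorname{dom}g$.
2. At iteration $k=0,1,\dots$ some agents are active. Each agent is active at least once in any $B$ consecutive iterations.
3. An active agent $i$ reads, for each $l\notin I_i$, a value $y^l\in\{x^l_{k-B},\dots,x_k^l\}$. It picks $c\in[\underline c,\overline c]$ and sets
$$x_{k+1}^{I_i}=\operatorname*{argmin}_z\Big\{f(z;y)+\sum_{j\in I_i}g_j(z^j)+c\|z-x_k^{I_i}\|^2\Big\}.$$
4. Inactive agents keep their decisions.

---

Different agents may read different values, and messages may arrive out of order. The choice of activations and reading times is called the *schedule*. The algorithm in [3] corresponds to a constant weight, no delays, and all agents active at every iteration.

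### B. Statement of the main result

*Definition 1 (Face condition):* The function $f$ satisfies the *face condition* if every box $Q=\prod_j[a^j,b^j]$ that is not a single point has an index $j$ with $a^j<b^j$ and

$$\nabla_jf(p)\ge\nabla_jf(q)\quad\text{for all }p,q\in Q\text{ with }p^j=b^j,\ q^j=a^j.\tag{1}$$

If $p$ and $q$ were a single pair of opposite corners, this would be the $P_0$ property of Moré and Rheinboldt [16], which every convex gradient has. In (1) the remaining coordinates vary freely, as they do under delays.

*Theorem 1:* Let $f$ satisfy Assumption 1a.

1) Suppose that $f$ satisfies the face condition. Take any $g$ as in Assumption 1b, and any partition, weights, delay bound, schedule and initial data. If the iterates of Algorithm 1 are bounded, then
$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|<\infty,$$
and they converge to a minimizer of $\mathcal P$.

2) Suppose that $f$ violates the face condition, and let each agent control one coordinate. Then there is a function $g$, linear on a box and infinite outside it, with the following property. For every sufficiently large constant weight $c$, some delay bound, schedule and initial data generate bounded iterates that do not converge.

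The next two propositions, proved in the Appendix, verify the hypotheses of the first part.

*Proposition 1:* The face condition holds in each of the following cases.

a) The function $f$ is a finite sum of convex $C^2$ functions. Each term either depends on at most two coordinates, or has nonpositive mixed second derivatives after the signs of some coordinates are reversed. The reversal may differ from term to term.

b) There is $u>0$ such that $\widehat H u\ge0$ for every Hessian $H=\nabla^2f(x)$.

*Proposition 2:* The iterates are bounded if $\operatorname{dom}g$ is bounded. Under Assumption 1 and the face condition, they are also bounded if $\nabla f$ is Lipschitz on $\operatorname{dom}g$ and $g_j(z)/|z|\to\infty$ as $|z|\to\infty$ for all $j$.

*Corollary 1:* If $f$ is a sum of convex $C^2$ functions of two coordinates, and $g$ satisfies Assumption 1b and has bounded domain, then Algorithm 1 converges to a minimizer for every $c>0$ and every $B$.

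Case b) of Proposition 1 is the classical maximum-norm setting. Case a) goes beyond it even for $n=2$. For example,

$$f(x)=(x^1-2x^2)_+^4+(x^2-2x^1)_+^4+(x^1+x^2-1)_+^4$$

has a triangle of minimizers, and its mixed derivative takes both signs. Its first two terms would force $u$ to be proportional to both $(2,1)$ and $(1,2)$.

*Remark 1 (Gradient steps):* Part 1 also covers the delayed proximal gradient update

$$x^j_{k+1}=\operatorname{prox}_{\alpha g_j}\big(x_k^j-\alpha\nabla_jf(x_k^j;y)\big),$$

provided that $\nabla^2_{jj}f\le L_j<1/\alpha$ on $\operatorname{dom}g$. By the mean value theorem, this is an update of Algorithm 1 with $2c\in[1/\alpha-L_j,\,1/\alpha]$. The step size does not depend on $B$.

*Remark 2:* Neither regularization nor bounded delay can be dropped, as the classical example $f=\frac12(x^1-x^2)^2$, $g=0$ shows [5]. For $c=0$ the agents exchange their values forever. For $c>0$, keeping the same readings for $N$ iterations multiplies $x^1-x^2$ by $2\theta^N-1$, where $\theta=2c/(1+2c)$. Phases of lengths $N,N+1,\dots$, with $N$ large, prevent convergence.

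## III. Proof of the main result

Whenever Algorithm 1 updates coordinate $j$ at iteration $k$, optimality gives

$$\nabla_jf(p)+v+2c\,(x^j_{k+1}-x^j_k)=0,\qquad v\in\partial g_j(x^j_{k+1}),\tag{2}$$

where $c\in[\underline c,\overline c]$, $p^j=x^j_{k+1}$, and $p^l\in\{x^l_{k-B},\dots,x^l_{k+1}\}$ for all $l$.

We call a sequence *admissible* for $(f,g)$ if every coordinate is updated according to (2) at least once in any $B$ consecutive iterations, and is otherwise unchanged. We use the same term for sequences indexed by $\mathbb Z$. Define

$$\rho_k^2:=\sum_{s=k-2B}^{k-1}\|x_{s+1}-x_s\|^2.$$

For $k\ge B$, let $v_k^j$ be the subgradient in (2) at the last update of coordinate $j$ before iteration $k$. Then $w_k:=\nabla f(x_k)+v_k\in\partial h(x_k)$.

*Lemma 1 (Relative error):* Let $\{x_k\}$ be admissible, and let $\nabla f$ be Lipschitz on a product of intervals containing it. There is $K$ such that

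$$\|w_k\|\le K\rho_k\qquad(k\ge B).\tag{3}$$

For iterates of Algorithm 1 we may also require

$$\|x_{k+1}-x_k\|\le K\rho_k,\qquad \rho_{k+1}\le(1+K)\rho_k.\tag{4}$$

*Proof:* Let $L$ be the Lipschitz constant. The point $p$ used at the last update of $j$ takes its coordinates from $x_{k-2B},\dots,x_k$, so $\|p-x_k\|\le\sqrt{2B}\rho_k$. By (2), $|w_k^j|\le(L\sqrt{2B}+2\overline c)\rho_k$.

The subproblem of an active agent is $2\underline c$-strongly convex. At $x_k^{I_i}$ it has a subgradient of norm at most $\|w_k\|+L\sqrt B\rho_k$. This gives (4). ∎

The next lemma shows that a bounded sequence spends arbitrarily long periods near a minimizer.

*Lemma 2:* Let $f$ satisfy the face condition, and let $\{x_k\}$ be bounded and admissible. There are a minimizer $x^\star$ and times $k_r\to\infty$ such that $x_{k_r+t}\to x^\star$ for every $t\in\mathbb Z$.

*Proof:* Let $\Omega$ be the set of pointwise limits of shifts $\{x_{k_r+t}\}_{t\in\mathbb Z}$ with $k_r\to\infty$. It is nonempty, shift invariant and compact in the product topology.

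Its members are admissible. Indeed, along a diagonal subsequence the updated coordinates and reading times stabilize and the weights converge. The subgradients then converge by (2), and $\partial g_j$ has a closed graph.

By Zorn's lemma, $\Omega$ contains a minimal nonempty closed shift-invariant set $\Omega_0$. Let $Q$ be the smallest box containing all terms of all members of $\Omega_0$. Suppose that $Q$ is not a point, and take $j$ as in (1).

We claim that some $y\in\Omega_0$ has $y_0^j<y_1^j=b^j$. By compactness, the $j$th coordinate of some member attains $b^j$. If the claim failed, that coordinate would equal $b^j$ at all earlier times. A limit of shifts would then have $y^j\equiv b^j$. Such sequences form a closed invariant set, which must be all of $\Omega_0$. This contradicts $a^j<b^j$.

By the claim and (2), there are $p\in Q$ with $p^j=b^j$ and $v\in\partial g_j(b^j)$ such that $\nabla_jf(p)+v<0$. Similarly, there are $q\in Q$ with $q^j=a^j$ and $v'\in\partial g_j(a^j)$ such that $\nabla_jf(q)+v'>0$. Since $v\ge v'$, this contradicts (1).

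Hence $\Omega_0$ consists of one constant sequence, and (2) shows that its value is a minimizer. ∎

Lemma 2 does not prevent the iterates from leaving $x^\star$ and drifting along the solution set. To exclude this we magnify the iterates, which leads to quadratic problems.

*Lemma 3:* If $f$ satisfies the face condition and $H=\nabla^2f(x)$, then $\widehat H\succeq0$.

*Proof:* Otherwise the Perron–Frobenius theorem gives a nonzero $u\ge0$ and $\mu>0$ with $\widehat Hu=-\mu u$. For $u^j>0$, define $d^j=u^j$ and $d^l=-\operatorname{sign}(H_{jl})u^l$ for $l\ne j$. Then

$$\nabla_jf(x+\varepsilon d)-\nabla_jf(x-\varepsilon d)=-2\varepsilon\mu u^j+o(\varepsilon).$$

Thus the box $[x-\varepsilon u,x+\varepsilon u]$ violates the face condition for small $\varepsilon>0$. ∎

A magnified problem may have no minimizer and may be unbounded below, so the next result must allow both.

*Proposition 3 (Quadratic problems):* Let $f(x)=\frac12x^THx$ with $\widehat H\succeq0$, and let $g$ satisfy Assumption 1b. Every admissible sequence satisfies

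$$h(x_k)+\rho_k^2\longrightarrow\inf h\in[-\infty,\infty).$$

*Proof:* The objective, the iteration and $\rho_k^2$ all split over the connected components of the graph of $H$. We may therefore assume that this graph is connected.

*Case 1: A minimizer $z$ exists.* We use the maximum-norm argument of [12]. By Perron–Frobenius there is $u>0$ with $\widehat Hu\ge0$. We claim that

$$N_k(z):=\max\{|x_s^j-z^j|/u^j:\ 1\le j\le n,\ k-B\le s\le k\}$$

is nonincreasing. Suppose that $R=\max_j|x^j_{k+1}-z^j|/u^j$ exceeds $N_k(z)$, with, say, $x^j_{k+1}-z^j=Ru^j$. Then coordinate $j$ has made a positive step. In (2) we have $(H(p-z))^j\ge R(\widehat Hu)^j\ge0$ and $v\ge-(Hz)^j$. The left-hand side of (2) is positive, a contradiction.

The sequence is thus bounded, and Proposition 1b and Lemma 2 provide a minimizer $x^\star$ with $\liminf N_k(x^\star)=0$. Hence $x_k\to x^\star$ and $\rho_k\to0$. By (3) and convexity, $h(x_k)\to h(x^\star)$.

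*Case 2: No minimizer exists.* We show that either $\rho_k\to0$ and $h(x_k)\to\inf h$, or $\rho_k$ is bounded and $h(x_k)\to-\infty$. Both statements survive translations and rescalings of the coordinates. So does admissibility, with new bounds on the weights.

By [17, Thm. 27.2], $h$ has a recession direction $d\neq0$. Since $g$ has an affine minorant,

$$0=d^THd\ge|d|^T\widehat H|d|\ge0.$$

Thus $\widehat H|d|=0$, and connectedness gives $|d|>0$. Equality also forces $H_{jl}d^jd^l\le0$ for $j\ne l$. After rescaling so that $d=\mathbf 1$, the matrix $H$ is the Laplacian of a connected weighted graph.

Let $\sigma^j$ be the limiting slope of $g_j$ at $+\infty$. Since $\mathbf 1$ is a recession direction, these slopes are finite and $\beta:=-\frac1n\sum_j\sigma^j\ge0$. The range of $H$ is $\mathbf 1^\perp$, so $Hz+\sigma=-\beta\mathbf 1$ for some $z$. After translating by $z$,

$$h(x)=\tfrac12x^THx-\beta\,\mathbf 1^Tx+\sum_j e_j(x^j),\tag{5}$$

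where each $e_j$ is convex and nonincreasing, with slopes tending to zero at $+\infty$. Equation (2) becomes

$$x^j_{k+1}=\frac{2c\,x_k^j+\sum_{l\ne j}|H_{jl}|\,p^l}{2c+H_{jj}}+\frac{\beta-e'}{2c+H_{jj}},\qquad e'\in\partial e_j(x^j_{k+1}).\tag{6}$$

This is a convex combination plus a nonnegative input. The weights of $x_k^j$ and of all neighbors of $j$ are at least some $\theta\in(0,1)$. We argue as for the agreement algorithm [5, Sec. 7.3].

Let $\underline x_k$ and $\overline x_k$ be the smallest and largest coordinates of $x_{k-B},\dots,x_k$. Let $\omega_k$ be the largest input at iteration $k$, or zero if there is no update. Applying (6) to a smallest and a largest coordinate of $x_{k+1}$ gives

$$\underline x_{k+1}\ge\underline x_k,\qquad\overline x_{k+1}\le\overline x_k+\omega_k/\theta.\tag{7}$$

Fix $0\le s\le t$ and $j$, and put $D=x_t^j-\underline x_s$. By (6), $x^j_{t'}-\underline x_s\ge\theta^{t'-t}D$ for $t'\ge t$. Each neighbor $l$ of $j$ is updated at an iteration between $t+B$ and $t+2B-1$. Therefore $x^l_{t'}-\underline x_s\ge\theta^{t'-t+1}D$ for $t'\ge t+2B$. Repeating this along paths in the graph, with $T_0=(2n+1)B$ and $\theta_0=\theta^{T_0+n}$, gives

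$$\underline x_{t+T_0}-\underline x_s\ge\theta_0\,(x_t^j-\underline x_s).\tag{8}$$

If $\underline x_k$ were bounded, (8) with $s=t$ would imply that $x_k$ converges. By (3) the limit would be a minimizer. Hence $\underline x_k\to\infty$, so the slopes $e'$ tend to zero and $\limsup\omega_k\le C\beta$.

Put $D_k=\overline x_k-\underline x_{k-B}$. Apply (8) with $s=k-B$ and a pair $(t,j)$ attaining $\overline x_k$. Together with (7), this gives

$$D_{k+T_0+B}\le(1-\theta_0)D_k+C\sup_{s\ge k}\omega_s.$$

Thus $\limsup D_k\le C\beta$. It follows that $\rho_k$ and $x_k^THx_k$ are bounded, and that both tend to zero if $\beta=0$. By (5), $h(x_k)\to-\infty$ if $\beta>0$, while $h(x_k)\to\sum_j\inf e_j\le\inf h$ if $\beta=0$. ∎

We now place ourselves under the hypotheses of Theorem 1, part 1. The minimum $h^\star$ exists by Lemma 2. Define

$$V_k:=h(x_k)-h^\star+\rho_k^2.$$

*Proposition 4 (Sufficient decrease):* There are $\varepsilon,\eta>0$ and $T\in\mathbb N$ such that, whenever $k\ge B$ and $\rho_k\le\varepsilon$,

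$$V_{k+t}\le V_k-\eta\rho_k^2\quad\text{for some }t\in\{1,\dots,T\}.\tag{9}$$

*Proof:* Suppose not. For each $r\ge1$ there is $k_r\ge B$ with $\delta_r:=\rho_{k_r}\le1/r$ and

$$V_{k_r+t}>V_{k_r}-\delta_r^2/r,\qquad t=1,\dots,r.\tag{10}$$

By (4), $\delta_r>0$. Put $z_r=x_{k_r}$ and $y_{r,t}=(x_{k_r+t}-z_r)/\delta_r$ for $t\ge-2B$. Define

$$\begin{aligned}
F_r(y)&=\delta_r^{-2}\big[f(z_r+\delta_ry)-f(z_r)-\delta_r\langle\nabla f(z_r),y\rangle\big],\\
G_{r,j}(s)&=\delta_r^{-2}\big[g_j(z_r^j+\delta_rs)-g_j(z_r^j)+\delta_r\nabla_jf(z_r)\,s\big].
\end{aligned}$$

The sequence $\{y_{r,t}\}_t$ is admissible for these functions, with the original weights. For $t\ge0$ its subgradients are

$$u_{r,t}=\big(v_{k_r+t}+\nabla f(z_r)\big)/\delta_r.$$

For fixed $t$, both $y_{r,t}$ and $u_{r,t}$ are bounded in $r$, by (3) and (4). So is $G_{r,j}(y^j_{r,t})$ for $t\ge0$, since it lies between $u^j_{r,0}y^j_{r,t}$ and $u^j_{r,t}y^j_{r,t}$.

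Pass to a diagonal subsequence along which these three quantities converge to $y_t$, $u_t$ and $\Gamma_t^j$. We also require that $z_r\to z$, that the weights converge, and that the shifted schedules stabilize. Since $f$ is $C^2$, the functions $F_r$ and their gradients converge locally uniformly to $F(y)=\frac12y^THy$ and its gradient, where $H=\nabla^2f(z)$. Define

$$G_j(s):=\sup_{t\ge0}\big\{\Gamma_t^j+u_t^j(s-y_t^j)\big\}.$$

The subgradient inequalities for $G_{r,j}$ pass to the limit. They show that $G_j(y_t^j)=\Gamma_t^j$ and $u_t^j\in\partial G_j(y_t^j)$. Thus $G=\sum_jG_j$ satisfies Assumption 1b, and $\{y_t\}$ is admissible for $(F,G)$.

Let $\bar\rho_t$ be the quantity $\rho_t$ for this sequence, so that $\bar\rho_0=1$. Dividing (10) by $\delta_r^2$ and taking limits gives

$$(F+G)(y_t)+\bar\rho_t^2\ge(F+G)(y_0)+1\qquad\text{for all }t\ge1.$$

But $\widehat H\succeq0$ by Lemma 3, so by Proposition 3 the left-hand side tends to $\inf(F+G)$. This is a contradiction. ∎

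In [3], sufficient decrease is turned into convergence by a growth condition. We use instead the following geometric estimate, which is proved in the Appendix.

*Lemma 4:* For every dimension $d$ and every $\epsilon>0$ there is a constant $C(d,\epsilon)$ with the following property. If $\phi_0\le\dots\le\phi_N$ are convex $1$-Lipschitz functions on $\mathbb R^d$ and $y_1,\dots,y_N\in\mathbb R^d$, then

$$\sum_{k=1}^N(\phi_k-\phi_{k-1})(y_k)\le\epsilon\sum_{k=1}^{N-1}\|y_{k+1}-y_k\|+C(d,\epsilon)\max_{k}\,(\phi_N-\phi_0)(y_k).$$

*Proof of Theorem 1, part 1:* By Lemma 2 and (3), there is $k_0\ge B$ with $V_{k_0}\le\varepsilon^2$. Since $\rho_k^2\le V_k$, Proposition 4 can be applied repeatedly. It gives times $k_0<k_1<\cdots$ such that, with $\delta_r=\rho_{k_r}$,

$$k_{r+1}-k_r\le T,\qquad V_{k_{r+1}}\le V_{k_r}-\eta\delta_r^2.\tag{11}$$

If some $\delta_r$ vanishes, the iterates are eventually constant by (4). Assume that none does.

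Consider the convex function $\Phi(x,s)=h(x)-h^\star+s^2$ and the bounded sequence $\xi_r=(x_{k_r},\delta_r)$, for which $\Phi(\xi_r)=V_{k_r}$. By Lemma 1 there is $C_1$ such that

$$\|\xi_{r+1}-\xi_r\|\le C_1\delta_r,\qquad\|\zeta_r\|\le C_1\delta_r,$$

where $\zeta_r=(w_{k_r},2\delta_r)\in\partial\Phi(\xi_r)$. For every $s>r$, convexity and (11) give $\langle\zeta_r,\xi_r-\xi_s\rangle\ge\eta\delta_r^2$.

Let $\phi_r$ be the distance function to $\operatorname{conv}\{\xi_s:s>r\}$. These functions are convex, $1$-Lipschitz and nondecreasing in $r$. Moreover, $\phi_{r-1}(\xi_r)=0$ and $\phi_r(\xi_r)\ge\eta\delta_r/C_1$. Lemma 4 with $\epsilon=\eta/(2C_1^2)$ yields

$$\frac{\eta}{2C_1}\sum_{r=1}^N\delta_r\le C(n+1,\epsilon)\operatorname{diam}\{\xi_r:r\ge0\}.$$

Hence $\sum_r\delta_r<\infty$. By (4), the length traveled between $k_r$ and $k_{r+1}$ is at most $C\delta_r$. The iterates therefore have finite length, and their limit is the minimizer of Lemma 2. ∎

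*Proof of Theorem 1, part 2:* Let $Q=[a,b]$ violate the face condition. For each $j$ with $a^j<b^j$ there are points $p_j$ and $q_j$ on the upper and lower $j$th faces with $\nabla_jf(p_j)<\nabla_jf(q_j)$. Choose $\gamma\in\mathbb R^n$ and $\delta>0$ so that, for all these $j$,

$$\nabla_jf(p_j)+\gamma^j\le-2\delta,\qquad\nabla_jf(q_j)+\gamma^j\ge2\delta.$$

Let $g=\langle\gamma,\cdot\rangle$ on $Q$ and $g=\infty$ elsewhere.

Since $\nabla_jf$ is nondecreasing in $x^j$, these inequalities persist when the $j$th coordinate is moved anywhere in $[a^j,b^j]$. For some $\varepsilon>0$ they still hold, with $\delta$ in place of $2\delta$, when each other coordinate is also moved by at most $\varepsilon$ within $Q$.

Take any $c\ge\max_Q\|\nabla f+\gamma\|/(2\varepsilon)$. Then no update moves a coordinate by more than $\varepsilon$. If each reading of agent $j$ is within $\varepsilon$ of the corresponding coordinate of $p_j$, its decision increases by at least $\delta/(2c)$ or reaches $b^j$. Readings near $q_j$ have the opposite effect.

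Choose an integer $N\ge\|b-a\|\max\{2c/\delta,1/\varepsilon\}$ and put $B=2N$. Let $x_{-N},\dots,x_0$ run from $b$ to $a$ in equal steps. Keep all agents active, and divide time into phases of $N$ iterations.

If the iterates travel between $a$ and $b$ during one phase, each coordinate passes within $\varepsilon$ of every point of its interval. In the next phase, every agent can therefore read values near $p_j$, or values near $q_j$. Alternating the two choices gives $x_{2rN}=a$ and $x_{(2r+1)N}=b$ for all $r\ge0$. ∎

For quadratic $f$, Lemma 3 and Proposition 1b show that the face condition is equivalent to $\widehat H\succeq0$. This is the semidefinite form of the Chazan–Miranker criterion. For general $f$, checking that criterion at every point is not enough.

*Example 1:* Let $n=2^{14}$ and $R=\sqrt{n/2}>90$. Let $s_1,\dots,s_n$ be the rows of a Hadamard matrix with unit diagonal. Put $\psi_j(y)=y^j(1-\|y\|^2/R^2)_+^3$ and

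$$f(x)=\tfrac12\|x\|^2-2\sum_j\big[\psi_j(x-s_j)+\psi_j(-x-s_j)\big].$$

The open balls of radius $R$ around the points $\pm s_j$ are disjoint. Differentiation shows that $|\nabla^2\psi_j|$ has spectral norm at most $18/R+24/R$. Hence every Hessian $H$ of $f$ satisfies $\widehat H\succeq(1-84/R)I\succ0$. However, $\nabla_jf(s_j)=-1$ and $\nabla_jf(-s_j)=1$ for all $j$, so the face condition fails on $[-1,1]^n$.

## IV. Convergence rate analysis

Inequality (11) also gives rates. Their orders do not depend on the weights or on the delay bound. Their constants do, and they are not explicit, because Proposition 4 rests on compactness.

*Theorem 2:* Under the hypotheses of Theorem 1, part 1, bounded iterates satisfy $h(x_k)-h^\star=o(1/k)$.

Suppose in addition that, for some $\gamma>0$ and $\nu\ge2$,

$$h(x)-h^\star\ge\gamma\operatorname{dist}(x,\operatorname{argmin}h)^\nu\tag{12}$$

whenever $h(x)-h^\star$ is sufficiently small.

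1) If $\nu=2$, then $h(x_k)-h^\star$ and $\|x_k-x^\star\|$ are $O(\theta^k)$ for some $\theta<1$, where $x^\star=\lim x_k$.

2) If $\nu>2$, then $h(x_k)-h^\star=O(k^{-\nu/(\nu-2)})$.

*Proof:* Write $E_r=V_{k_r}$ for the times in (11). For $k_r\le k\le k_{r+1}$, Lemma 1 gives

$$h(x_k)\le h(x_{k_r})+\|w_k\|\,\|x_k-x_{k_r}\|\le h(x_{k_r})+C\delta_r^2.$$

Thus $h(x_k)-h^\star\le CE_r$. Since the gaps $k_{r+1}-k_r$ are bounded, it suffices to estimate $E_r$.

By convexity and (3),

$$h(x_{k_r})-h^\star\le K\delta_r\operatorname{dist}(x_{k_r},\operatorname{argmin}h).\tag{13}$$

Hence $E_r\le C\delta_r$. The sequence $E_r$ is summable and nonincreasing, so $E_r=o(1/r)$.

Combining (12) and (13) gives $E_r\le C\delta_r^{\nu/(\nu-1)}$ for large $r$. With $\alpha=(\nu-2)/\nu$, inequality (11) then implies

$$E_r-E_{r+1}\ge\eta'E_r^{1+\alpha}$$

for some $\eta'>0$. If $\nu=2$, then $E_r$ decays geometrically. So do $\delta_r\le\sqrt{E_r}$ and the remaining length of the iterates. If $\nu>2$, then $E_{r+1}^{-\alpha}-E_r^{-\alpha}\ge\alpha\eta'$ as long as $E_{r+1}>0$, which gives $E_r=O(r^{-1/\alpha})$. ∎

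## V. Conclusion

For twice continuously differentiable convex couplings and coordinate-separable local terms, the face condition decides whether bounded iterates of the regularized Jacobi algorithm always converge, independently of the weights and the delay bound. Under this condition a growth assumption affects only the rate. The condition holds for all pairwise convex couplings, and it is strictly stronger than the pointwise Chazan–Miranker criterion.

We have not determined whether a Lipschitz gradient can replace $C^2$ regularity, or whether coercivity of $h$ alone ensures bounded iterates under the face condition.

## Appendix

### A. Proof of Proposition 1

*Lemma 5:* Let $\phi$ be convex and continuously differentiable on $\mathbb R^2$. Let $P_r,P_\ell,P_t,P_b$ lie on the right, left, top and bottom sides of $[-1,1]^2$. Then

$$\nabla_1\phi(P_r)-\nabla_1\phi(P_\ell)+\nabla_2\phi(P_t)-\nabla_2\phi(P_b)\ge0.$$

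*Proof:* By continuity we may assume that none of the points is a corner. The expression is the sum of four outward normal derivatives, and adding an affine function to $\phi$ does not change it. After such an addition, and an exchange of the two coordinates if necessary,

$$\phi(P_r)=\phi(P_\ell)=0,\qquad\phi(P_t)=\phi(P_b)=\kappa\ge0.$$

Let $A(s,t)=t-\sigma s-t_0$ vanish at $P_r$ and $P_\ell$. Then $|\sigma|<1$ and $A(P_t)>0>A(P_b)$. Put $\alpha=\kappa/A(P_t)$ and $\beta=-\kappa/A(P_b)$.

Convexity on the triangles $P_rP_\ell P_t$ and $P_rP_\ell P_b$ gives $\phi\le\max\{\alpha A,-\beta A\}$ on their union, with equality at the four points. At each of these points the inward normal points into this quadrilateral.

The outward derivatives of $\phi$ at $P_t$ and $P_b$ are therefore at least $\alpha$ and $\beta$. Those at $P_r$ and $P_\ell$ sum to at least $-(\alpha+\beta)|\sigma|$. The total is nonnegative. ∎

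*Proof of Proposition 1:* a) Choose any points $p_j$ and $q_j$ on the upper and lower $j$th faces of a box $[a,b]$. It suffices to prove

$$\sum_j(b^j-a^j)\big(\nabla_jf(p_j)-\nabla_jf(q_j)\big)\ge0,\tag{14}$$

since a violation of the face condition would make this sum negative. Inequality (14) is additive in $f$ and invariant under reversal of coordinates, so we treat one term at a time.

For a function of two coordinates, (14) is Lemma 5 after an affine rescaling. If the mixed derivatives are nonpositive, then $\nabla_jf(p_j)\ge\nabla_jf(b)$ and $\nabla_jf(q_j)\le\nabla_jf(a)$. The sum is then at least $\langle\nabla f(b)-\nabla f(a),b-a\rangle\ge0$.

b) Let $j$ attain $R=\max_l(b^l-a^l)/u^l$. For $p,q$ as in (1), every Hessian $H$ satisfies $(H(p-q))^j\ge R(\widehat Hu)^j\ge0$. Integrating from $q$ to $p$ gives (1). ∎

### B. Proof of Proposition 2

The first statement holds because $x_k\in\operatorname{dom}g$. For the second, suppose that the set $U$ of unbounded coordinates is nonempty. For $j\in U$, let $a_k^j$ and $b_k^j$ be the minimum and maximum of $x^j_{-B},\dots,x_k^j$.

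If $b_k^j$ is attained by an initial point, call that point $p$. Otherwise take $p$ from (2) at the update that first attains $b_k^j$, so that $\nabla_jf(p)\le-v$ with $v\in\partial g_j(b_k^j)$. These subgradients are nondecreasing in $k$, and they tend to $\infty$ if $b^j_k$ does. Define $q$ in the same way for $a_k^j$. Since $b_k^j-a_k^j\to\infty$, we obtain $\nabla_jf(p)-\nabla_jf(q)\to-\infty$.

Replacing the coordinates of $p$ and $q$ outside $U$ by those of $x_0$ changes this difference by a bounded amount. For large $k$, the box with sides $[a_k^j,b_k^j]$ for $j\in U$ and $\{x_0^j\}$ for $j\notin U$ therefore violates the face condition. ∎

### C. Proof of Lemma 4

The potential used below is an analogue of the mean width, which Manselli and Pucci [18] used to bound the length of steepest descent curves; see also [19]. We combine it with induction on $d$.

For $d=0$ the sum telescopes. Let $d\ge1$, and put $C'=\max\{1,C(d-1,\epsilon/3)\}$ and $\lambda=\epsilon/(6C')$. For an interval of indices $J=\{s,\dots,t\}$ define

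$$\Sigma_J=\sum_{k\in J}(\phi_k-\phi_{k-1})(y_k),\qquad\ell_J=\sum_{k=s}^{t-1}\|y_{k+1}-y_k\|,$$

$$\tau_J=\max_{i\in J}\,(\phi_t-\phi_{s-1})(y_i).$$

Let $S_J$ be the convex hull of the sets $\partial\phi_k(y_i)$ with $s-1\le k\le t$ and $i\in J$. It lies in the unit ball. Call $J$ *thin* if $S_J$ lies within distance $\lambda$ of a hyperplane, and *thick* otherwise.

*Thin intervals.* Choose orthogonal coordinates $y=(v,z)\in\mathbb R^{d-1}\times\mathbb R$ in which the last component of every element of $S_J$ is within $\lambda$ of a number $\alpha$. For $s-1\le k\le t$ and $i\in J$, fix a supporting affine function of $\phi_k$ at $y_i$. Let $\psi_k$ be the maximum of those chosen for $\phi_{s-1},\dots,\phi_k$, minus $\alpha z$.

The functions $\psi_k$ are convex, nondecreasing in $k$, $1$-Lipschitz in $v$ and $\lambda$-Lipschitz in $z$. They satisfy $\psi_k(y_i)=\phi_k(y_i)-\alpha z_i$ for $i\in J$. With the convention $z_{s-1}:=z_s$, put

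$$\tilde\phi_k(v)=\psi_k(v,z_k)+\lambda\sum_{i=s}^k|z_i-z_{i-1}|.$$

Then $(\tilde\phi_k-\tilde\phi_{k-1})(v)\ge(\psi_k-\psi_{k-1})(v,z_k)\ge0$. Also $(\tilde\phi_t-\tilde\phi_{s-1})(v_i)\le\tau_J+2\lambda\ell_J$ for $i\in J$. The induction hypothesis, applied to $\tilde\phi_k$ and the points $v_k$, gives

$$\Sigma_J\le\tfrac{\epsilon}{3}\ell_J+C'(\tau_J+2\lambda\ell_J)=\tfrac{2\epsilon}3\ell_J+C'\tau_J.\tag{15}$$

*Thick intervals.* Choose $d+1$ points of $S_J$ successively, each more than $\lambda$ away from a hyperplane through the previous ones. They span a simplex, so $\operatorname{vol}S_J\ge\lambda^d/d!$. Define

$$\phi_k^*(p)=\max_{1\le i\le N}\{\langle p,y_i\rangle-\phi_k(y_i)\},\qquad W_k=\int_{\|p\|\le1}\phi_k^*(p)\,dp.$$

Both are nonincreasing in $k$, and $W_0-W_N\le2^d\tau$, where $\tau=\tau_{\{1,\dots,N\}}$.

Let $y'$ be a point attaining $\tau_J$, and take $p'\in\partial\phi_t(y')\subseteq S_J$. The convex function

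$$A(p)=\phi_t^*(p)-\langle p,y'\rangle+\phi_t(y')$$

vanishes at $p'$, and $\phi_{s-1}^*-\phi_t^*\ge\tau_J-A$ everywhere. If $p\in\partial\phi_k(y_i)$ with $s-1\le k\le t$ and $i\in J$, then

$$\phi_t^*(p)\le\phi_k^*(p)=\langle p,y_i\rangle-\phi_k(y_i)\le\langle p,y_i\rangle-\phi_t(y_i)+\tau_J.$$

Hence $A\le\tau_J+2\ell_J$ on $S_J$.

Put $\delta=\epsilon/(3C'+3)$ and $\kappa=\delta/(2\delta+4)$. If $\tau_J>\delta\ell_J$, convexity gives $A\le\tau_J/2$ on $p'+\kappa(S_J-p')$, a subset of the unit ball of volume at least $(\kappa\lambda)^d/d!$. Every thick interval therefore satisfies

$$\tau_J\le\delta\ell_J+C''(W_{s-1}-W_t),\qquad C''=2\,d!\,(\kappa\lambda)^{-d}.\tag{16}$$

*Summation.* Partition $\{1,\dots,N\}$ from left to right, closing each interval as soon as it becomes thick. At most one thin interval remains at the end.

Removing the last index of one of the thick intervals leaves a thin or empty interval, and the removed term is at most $\tau_J$. By (15) and (16),

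$$\Sigma_J\le\tfrac{2\epsilon}3\ell_J+(C'+1)\tau_J\le\epsilon\ell_J+(C'+1)C''(W_{s-1}-W_t).$$

Summing these inequalities, and using (15) for the final thin interval, proves the lemma with $C(d,\epsilon)=C'+2^d(C'+1)C''$. ∎
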